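# Misspecification lowers the dimension of convex regression by one

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\hat g_n$ be the least squares estimator over the convex functions on $(0,1)^d$ that are bounded by a constant, and let $g_*$ be the projection of the regression function $f_*$ onto this class. The known rate for $\|\hat g_n-g_*\|^2$ is the same whether or not $f_*$ is convex. We show that failure of convexity speeds up convergence. If the Hessian of $f_*$ has a negative eigenvalue at every point, then, up to logarithmic factors, the rate is that of dimension $d-1$: it is $n^{-4/(d+3)}$ for $2\le d\le5$ and $n^{-2/(d-1)}$ for $d\ge6$. These exponents are sharp for least squares in every dimension, and for all estimators when $d\le5$. More generally, any polynomial bound on the probability that $f_*$ and $g_*$ are close yields a polynomial improvement of the known rate.

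**MSC subject classifications:** Primary 62G08, 62G20; secondary 52A41.

**Keywords and phrases:** Convex regression, model misspecification, convergence rates, margin condition.

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $X\in\Omega\triangleq(0,1)^d$, $d\ge2$, and $Y=f_*(X)+\varepsilon$. The bounded convex regression estimator $\hat g_n$ is any solution of

$$\text{minimize }\ \varphi_n(g)\triangleq\frac1n\sum_{i=1}^n(Y_i-g(X_i))^2\quad\text{over}\quad \mathcal G\triangleq\{g:\Omega\to[-B,B]: g\text{ is convex}\}.$$

We do not assume that $f_*$ is convex. The target is then the minimizer $g_*$ of $\|g-f_*\|$ over $\mathcal G$, where $\|f\|^2=\mathbb Ef(X)^2$. Lim [14, Corollary 4.2] proved that $\|\hat g_n-g_*\|^2=\mathcal O_p(b_n)$, with

$$b_n=\begin{cases}n^{-4/(d+4)},&d<4,\\ n^{-1/2}\log n,&d=4,\\ n^{-2/d},&d>4.\end{cases}\tag{1.1}$$

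Her argument regards the residual $r\triangleq f_*-g_*$ as additional noise. It uses the decomposition

$$\mathcal E(g)\triangleq\|g-f_*\|^2-\|g_*-f_*\|^2=\|g-g_*\|^2+2\Lambda(g),\qquad \Lambda(g)\triangleq\mathbb E\,r(X)(g_*(X)-g(X)),$$

and discards $\Lambda$, which is nonnegative on $\mathcal G$ by the projection theorem.

The discarded term vanishes when the model is correct. When the model is wrong, it acts as a penalty on $g$. This raises a question: does misspecification regularize the estimator, and by how much? Our answer has three parts.

1. If $f_*$ is twice continuously differentiable and its Hessian has a negative eigenvalue everywhere, then $\|\hat g_n-g_*\|^2$ is at most $n^{-\beta}$ up to logarithms (Corollary 3.1), where
$$\beta\triangleq\min\Big\{\frac4{d+3},\frac2{d-1}\Big\}.$$
This is the exponent of (1.1) with $d-1$ in place of $d$. The direction of concavity may vary from point to point, and nothing is assumed about $g_*$.

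2. For a general twice continuously differentiable $f_*$, a bound $\mathbb P(|r(X)|\le s)=O(s^\nu)$ with any $\nu>0$ improves the exponent of (1.1). If $\nu\ge2/3$, a full dimension is gained (Corollary 3.2).

3. In the setting of part 1, the exponent $\beta$ cannot be improved for $\hat g_n$ in any dimension, or for any estimator when $d\le5$ (Theorem 4.1).

| $d$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Exponent in (1.1) | 2/3 | 4/7 | 1/2 | 2/5 | 1/3 |
| $\beta$ | 4/5 | 2/3 | 4/7 | 1/2 | 2/5 |

The reason is geometric. Where $r$ has one sign, a convex function can be moved in the direction of that sign until it is affine along a segment through every point. Hence a function with small $\Lambda$ is nearly ruled there, and is nearly determined by its values on a few hyperplanes. The difficulty is that the segments depend on the function, and that they shrink near $\{r=0\}$.

The closest earlier work falls into three groups.

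1. When $f_*\in\mathcal G$, Han and Wellner [9] obtained (1.1), the minimax rate $n^{-4/(d+4)}$, and faster rates at piecewise affine functions. Kur, Gao, Guntuboyina and Sen [12] and Wang [20] determined the worst-case risk of least squares. Cheng and Zhang [6] studied its risk at fixed smooth functions.

2. When $f_*\notin\mathcal G$ and $d=1$, Guntuboyina and Sen [8, Section 6] found nearly parametric rates when the projection is affine, as it is for concave $f_*$. That is the univariate counterpart of our result. Related gains from misspecification appear in [10] for the Grenander estimator and in [7] for polyhedral constraints in the low-noise limit.

3. When $f_*\notin\mathcal G$ and $d\ge2$, consistency is treated in [14, 15]. We know of no earlier improvement on (1.1).

Several ingredients of the proof have precedents. Optimizers under a convexity constraint are known to be affine along segments in screening problems [19] and in Newton's resistance problem [13]. Our cells are a variant of Macbeath regions [2], built from the exponential families of [5] and counted by comparing primal and dual volumes, in the spirit of [1]. The chaining uses Ossiander's adaptive truncation [18], and the margin condition is modelled on [17].

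Section 2 fixes notation, Section 3 states the upper bounds, and Section 4 states the lower bounds. The two theorems are proved in Appendix A.

## 2. Notation and Definitions

We write $|\cdot|$ for Euclidean norm and for Lebesgue measure, and put $Q=[-1,1]^d$ and $\Omega_n=[1/n,1-1/n]^d$. The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $d$, $B$, and the constants $A,\nu$ of Section 3. The letter $L$ denotes a factor $C(\log n)^C$ that may change from line to line. Throughout, $n$ is sufficiently large. We set

$$\mu=\min\{1/2,\,2/d\},\qquad \alpha=\beta/\mu,\qquad Z_s=\{x\in\Omega:|r(x)|\le s\}.$$

Note that $1<\alpha<2$ and $\alpha\ge2\beta$.

### Cells

A *cell* is a set $R=T(Q)$, where $T$ is an invertible affine map with $T(4Q)\subset\Omega$. We write $tR=T(tQ)$. The cell has *level* $s$ if $g_*$ differs from an affine function by $\lesssim s$ on $4R$. A finite family of cells is *sparse* if it splits into at most $C$ subfamilies, in each of which the sets $4R$ are pairwise disjoint.

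### Defect

For a convex function $G$ on $3Q$, define

$$\kappa(G)=\inf\sum_F\int_F|G-\ell_F|.$$

The infimum is over affine functions $\ell_F$ and finite families of compact convex sets $F\subset2Q$ that cover $Q$, have disjoint nonempty interiors, and have diameter at least $1$. The sets may be arbitrarily thin, so $\kappa$ measures how far $G$ is from being ruled. It is positively homogeneous, is unchanged by adding an affine function, and satisfies $\kappa(G)\lesssim\sup_Q|G|$.

For a cell $R=T(Q)$ and $g\in\mathcal G$, put

$$\kappa_R(g)=\kappa(g\circ T),\qquad b_R(g)^2=\int_{4Q}((g-g_*)\circ T)^2.$$

## 3. Main Theorem on Convergence Rates

Fix $A\ge1$. We use the following assumptions.

**A1.** $\mathbb E(\varepsilon\mid X)=0$ and $\mathbb E\exp(|\varepsilon|/A)\le A$.

**A2.** $X$ has a density $\tau$ with $1/A\le\tau\le A$ on $\Omega$.

**A3.** $f_*\in C^2([0,1]^d)$, with $|f_*|\le B$, $|\nabla f_*|\le A$ and $\|\nabla^2f_*\|_{\rm op}\le A$.

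Misspecification is quantified by either of the next two conditions.

**A4.** For each $x_0\in\Omega$ there is a unit vector $e$ such that $e^T\nabla^2f_*(x)e\le-1/A$ for all $x\in\Omega$ with $|x-x_0|\le1/A$.

**A5.** For some $\nu\in[0,1]$, $\mathbb P(|r(X)|\le s)\le As^\nu$ for all $s>0$.

**Theorem 3.1.** *Assume A1–A3, together with A4 or A5. Put*

$$\varrho=\beta\ \text{ under A4},\qquad \varrho=\min\Big\{\beta,\ \frac{4+2\nu}{d+\max\{d,4\}+\nu}\Big\}\ \text{ under A5}.$$

*With probability at least $1-C/n$,*

$$|\varphi_n(g)-\varphi_n(g_*)-\mathcal E(g)|\le\tfrac12\mathcal E(g)+Ln^{-\varrho}\quad\text{for all }g\in\mathcal G.\tag{3.1}$$

*On this event, every least squares estimator satisfies*

$$\|\hat g_n-g_*\|^2\le\mathcal E(\hat g_n)\le Ln^{-\varrho},\qquad 0\le\varphi_n(g_*)-\varphi_n(\hat g_n)\le Ln^{-\varrho}.\tag{3.2}$$

Since $\mathcal G$ is bounded, (3.2) also bounds the risk of any measurable choice of $\hat g_n$.

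**Corollary 3.1.** *Assume A1–A3, and suppose that $\nabla^2f_*$ has a negative eigenvalue at every point of $[0,1]^d$. Then $\mathbb E\|\hat g_n-g_*\|^2=O(n^{-\beta}(\log n)^C)$ for some $C$.*

Indeed, by compactness, A4 holds once $A$ is increased. The corollary covers every nonconvex quadratic bounded by $B$. For the saddle $x_1^2-x_2^2$, one of the test functions in [14, Section 5.2], it replaces $n^{-2/3}$ by $n^{-4/5}$.

**Corollary 3.2.** *Assume A1–A3 and A5. If $\nu>0$, then $\mathbb E\|\hat g_n-g_*\|^2\le n^{-c}b_n$. Moreover, $\mathbb E\|\hat g_n-g_*\|^2\le Ln^{-\beta}$ if $d\le4$ and $\nu\ge2/(d+1)$, or if $d\ge5$ and $\nu\ge2/(d-2)$.*

This follows by evaluating $\varrho$.

**Remark 3.1 (Comparison with Existing Works When $f_*\notin\mathcal G$).** The bound (1.1) needs neither smoothness of $f_*$ nor a lower bound on $\tau$. Under A1–A3, condition A5 always holds with $\nu=0$, and Theorem 3.1 then returns (1.1) up to logarithms.

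**Remark 3.2 (Comparison with Existing Works When $f_*\in\mathcal G$).** For $d\le5$, the rate $n^{-\beta}$ is faster than the well-specified minimax rate. The gain is not a consequence of smoothness alone: for $d\ge5$, [6, Theorem 3.5] exhibits a convex $C^2$ function at which the risk is $n^{-2/d}$ up to logarithms. At strongly convex functions with a Lipschitz Hessian, [6] obtains the faster rate $n^{-5/(2d)}$ for $d\ge6$. We do not study whether such extra smoothness also helps under A4.

**Remark 3.3 (The Test Statistic).** The statistic in [14, (5.1)] is a multiple of $\varphi_n(\hat g_n)$, computed from averaged responses. Whenever $\varrho>1/2$, (3.2) and the central limit theorem give

$$\sqrt n\,\{\varphi_n(\hat g_n)-\mathbb E\varepsilon^2-\|r\|^2\}\Rightarrow N\big(0,\operatorname{Var}[(Y-g_*(X))^2]\big).$$

This includes the critical dimension $d=4$, under A4 or under A5 with $\nu>0$.

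## 4. Lower Bounds

In this section $X$ is uniform, $\varepsilon$ is standard normal and independent of $X$, and $A$ is sufficiently large in terms of $d$ and $B$. Let $\mathcal F$ be the set of functions $f_*$ satisfying A3 and A4.

**Theorem 4.1.**

*(i) For $d\ge2$, every estimator $\tilde g_n$ satisfies $\sup_{f_*\in\mathcal F}\mathbb E\|\tilde g_n-g_*\|^2\ge cn^{-4/(d+3)}$.*

*(ii) For $d\ge6$, there are functions $f_*=f_{*,n}\in\mathcal F$ such that, with probability tending to one, every least squares estimator satisfies $\|\hat g_n-g_*\|^2\ge n^{-2/(d-1)}/L$.*

Thus the worst-case risk of least squares over $\mathcal F$ is $n^{-\beta}$, up to logarithms, for every $d\ge2$. We do not determine the logarithmic factors, the minimax rate over $\mathcal F$ for $d\ge6$, or the best exponent under A5 when $\varrho<\beta$.

## Appendix A: Proofs

Besides Bernstein's inequality and Assouad's lemma, we use three published results.

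**F1** ([3]). On a fixed cube in $\mathbb R^m$, the convex functions with given bounds on their values and Lipschitz constants have sup-norm $\epsilon$-entropy $O(\epsilon^{-m/2})$ for $\epsilon\le1$.

**F2** ([16, Theorem 5.14], [11, Theorem 2]). A log-concave density $h$ on $\mathbb R^d$ with mean zero and identity covariance satisfies $h(y)\ge c$ for $|y|\le c$, and $h(y)\le Ce^{-c|y|}$ for all $y$.

**F3** ([4, Theorem 3.6]). If $h$ is positive and integrable on $\Omega$, the mean of the density proportional to $e^{p\cdot x}h(x)$ is a diffeomorphism from $p\in\mathbb R^d$ onto $\Omega$. Its derivative is the covariance matrix.

### Proof of Theorem 3.1

There are seven steps. Step 1 bounds the defects by the excess risk. Steps 2–4 construct and count cells. Steps 5–6 bound the empirical process on one cell, and Step 7 sums over the cells.

**Step 1:** *If $\{R_j\}$ is sparse and $|r|\ge w_j\ge0$ on $4R_j$, then*

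$$\sum_j|R_j|\,\{w_j\kappa_{R_j}(g)+b_{R_j}(g)^2\}\lesssim\mathcal E(g)\quad\text{for all }g\in\mathcal G.\tag{A.1}$$

We may assume that the sets $4R_j$ are disjoint. By A2, the terms involving $b_{R_j}$ sum to $\lesssim\|g-g_*\|^2$. For the remaining terms we may assume $w_j>0$.

Let $R$ be a cell and $O$ the interior of $2R$. Let $g^-$ be the supremum of the affine functions that support $g$ at points of $\Omega\setminus O$. Let $g^+$ be the supremum of the affine functions that lie below $g$ on $\Omega\setminus O$. Both are convex and equal $g$ outside $O$, and $g^-\le g\le g^+\le B$. We claim that, for either sign,

$$|R|\,\kappa_R(g)\lesssim\int_{2R}|g-g^\pm|.\tag{A.2}$$

It suffices to approximate $g^\pm$ uniformly on $2R$ by piecewise affine functions whose pieces are convex and all meet $\partial O$. A piece that also meets $R$ then has diameter at least $1$ in the coordinates of $Q$.

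Consider $g^-$. Take $x\in O$ and $z\notin O$, and let $z'\in[x,z]\cap\partial O$. A support at $z'$ minus a support at $z$ is nonpositive at $z$ and nonnegative at $z'$, hence nonnegative at $x$. So on $2R$ only supports at points of $\partial O$ are needed. By compactness, a finite maximum of these approximates $g^-$ uniformly, and each of its pieces contains its point of support.

Consider $g^+$. If an affine function lies below $g$ on $\partial O$ and exceeds $g$ somewhere in $O$, convexity forces it to lie below $g$ outside $O$. So on $2R$, $g^+$ is the convex envelope of $g|_{\partial O}$. It is uniformly approximated by the lower convex hull of the values of $g$ on a fine grid in $\partial O$. The pieces of this hull have their vertices on $\partial O$. This proves (A.2).

Now define $\tilde g$ by replacing $g$ on each $2R_j$ with $g^+$ if $r>0$ there, and with $g^-$ if $r<0$ there. The function $\tilde g$ is locally convex, hence convex. It is bounded and at most $B$. It can fall below $-B$ only in cells of the second kind, where $g_*\ge f_*+w_j\ge-B+w_j$.

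Hence $g_*+t(\tilde g-g_*)\in\mathcal G$ for small $t>0$, which gives $\Lambda(\tilde g)\ge0$. Therefore

$$\Lambda(g)\ge\Lambda(g)-\Lambda(\tilde g)=\sum_j\int_{2R_j}|r|\,|\tilde g-g|\,\tau,$$

and (A.1) follows from (A.2).

**Step 2:** *Under A4, if $\sqrt s\lesssim\gamma\lesssim1$, then $Z_{2s}$ is covered by $\lesssim\gamma^{-(d-1)}$ balls of radius $\gamma$. In particular, $|Z_{2s}|\lesssim\sqrt s$.*

Cover $\Omega$ by boundedly many balls from A4, and work in one of them, with direction $e$. There, $u^T\nabla^2f_*u\le-1/(2A)$ for all unit vectors $u$ within distance $c$ of $\pm e$. Choose unit vectors $u_1,\dots,u_d$ within $c/2$ of $e$, and $c'\in(0,c/2]$, such that $\max_k|q\cdot u_k|\ge c'|q|$ for every $q$.

Given $x\in Z_{2s}$, let $q$ be $\nabla f_*(x)$ minus a subgradient of $g_*$ at $x$. Assign to $x$ a vector $u\in\{\pm u_k\}$ with $q\cdot u\le-c'|q|$. Suppose $x+y$ belongs to $\Omega$ and to the ball, and $y/|y|$ is within $c'$ of $u$. Then $q\cdot y\le0$, so

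$$r(x+y)\le r(x)+q\cdot y-|y|^2/(4A)\le2s-|y|^2/(4A).$$

Thus $x+y\in Z_{2s}$ forces $|y|\lesssim\sqrt s$.

Consequently, two points that are assigned the same $u$ and lie in one tube of radius $\gamma$ parallel to $u$ are at distance $\lesssim\gamma$. For each $u$, $\lesssim\gamma^{-(d-1)}$ such tubes cover $\Omega$.

**Step 3:** *For $1/n\le s\le4B$, there is a sparse family of cells of level $s$ that covers $Z_s\cap\Omega_n$. Each cell has $4R\subset Z_{2s}$, and $r$ oscillates by at most $s/4$ on $4R$.*

Put $\psi=\max\{2s-r,0\}$ and $\Psi(x)=\psi(x)+A|x|^2$. By A3, $\Psi$ is bounded and $\Psi-A|x|^2/2$ is convex.

By F3, for each $x\in\Omega$ there is a unique $p(x)$ such that the density on $\Omega$ proportional to $z\mapsto\exp\{(p(x)\cdot z-\Psi(z))/s\}$ has mean $x$. Let $\Sigma(x)$ be its covariance, and set

$$|y|_x=|\Sigma(x)^{-1/2}y|,\qquad J(x)=\det\Sigma(x)^{-1/2}.$$

The derivative of $p$ is $s\Sigma^{-1}$. So for measurable $E\subset\Omega$,

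$$|p(E)|=s^d\int_EJ^2.\tag{A.3}$$

Let $V_x(y)=\{\Psi(x+y)-\Psi(x)-p(x)\cdot y\}/s$, with $V_x(y)=\infty$ if $x+y\notin\Omega$. By F2,

$$V_x(y)\ge c|y|_x-C\ \text{ for all }y,\qquad V_x(y)\le C\ \text{ if }|y|_x\le c.\tag{A.4}$$

This has three consequences.

(a) Since $V_x(y)+V_x(-y)\ge A|y|^2/s$, we have $|y|\lesssim\sqrt s\,|y|_x$.

(b) If $|z|_x\le c/2$, then $|\cdot|_{x+z}\asymp|\cdot|_x$. Indeed,
$$V_{x+z}(y)+V_{x+z}(-y)=V_x(z+y)+V_x(z-y)-2V_x(z).$$
The right side is at least $2c|y|_x-4C$, and is at most $4C$ when $|y|_x\le c/2$. Now apply (A.4) at $x+z$ to the left side.

(c) Let $x\in Z_{2s}$ and $q=p(x)-2Ax$. Then
$$|q\cdot y|\lesssim s|y|_x\ \text{ for all }y,\qquad|\psi(x+y)-\psi(x)|\lesssim s|y|_x\ \text{ if }|y|_x\le c.$$
To see this, use the identity
$$\psi(x+y)-\psi(x)+A|y|^2=q\cdot y+sV_x(y).$$
The left side is at least $-4s$. Applying (A.4) to $\pm y$ gives the first bound. The left side is then $\lesssim s$ on $\{|y|_x\le c\}$. It is convex in $y$ and vanishes at $0$, so its absolute value is $\lesssim s|y|_x$ there. With (a), this gives the second bound.

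For $x\in Z_s\cap\Omega_n$, put $R_x=x+c_1\Sigma(x)^{1/2}Q$ with $c_1$ small. By (A.4), $4R_x\subset\Omega$. Since $\psi(x)\ge s$, (c) shows that $\psi>0$ and $|r-r(x)|\le s/8$ on $4R_x$. By (a), $4R_x$ has diameter $\lesssim\sqrt s$. Hence $g_*=f_*-r$ is within $Cs$ of an affine function there.

Select a maximal set of centers for which the sets $c_2R_x$ are disjoint, with $c_2$ small. By (b), the norms at $x$ and $x'$ are comparable whenever $4R_x$ meets $4R_{x'}$. Maximality therefore implies that the selected cells cover $Z_s\cap\Omega_n$. Comparing volumes shows that each selected $4R_x$ meets boundedly many others, so greedy coloring shows that the family is sparse.

Finally, $J\asymp1/|R_x|$ on $R_x$. Also $R_x\subset\Omega_{2n}$, because $x\in\Omega_n$ and $2R_x\subset\Omega$. So the number $K_s$ of selected cells satisfies

$$K_s\lesssim\int_{Z_{2s}\cap\Omega_{2n}}J.\tag{A.5}$$

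**Step 4:** *We have $K_s\le L\{s^{-(d-1)/2}+s^{-d/2}|Z_{2s}|^{1/2}\}$. Under A4, $K_s\le Ls^{-(d-1)/2}$.*

Let $e_1,\dots,e_d$ be the coordinate vectors. For $x\in Z_{2s}\cap\Omega_{2n}$, put

$$\gamma_i=s|e_i|_x,\qquad\gamma=\max_i\gamma_i,\qquad t_i=\min\{x_i,1-x_i\}.$$

By (a) and (c), $\gamma_i\gtrsim\sqrt s$ and $|p_i(x)-2Ax_i|\lesssim\gamma_i$. The bounded convex function $\Psi$ has slope $\lesssim1/t_i$ between $x\pm t_ie_i/2$. Thus $V_x(y)+V_x(-y)\lesssim1$ for $y=st_ie_i/(8B)$, and (A.4) gives $\gamma_i\lesssim1/t_i$.

We split (A.5) according to whether $\gamma$ exceeds a large constant $\Gamma$.

*Points with $\gamma>\Gamma$.* Divide them into at most $L$ classes, according to an index $i$ with $\gamma_i=\gamma$ and the dyadic sizes of all $t_j$ and $\bar\gamma_j=\max\{\gamma_j,1\}$. For each class $E$ we have $|p(E)|\lesssim\prod_j\bar\gamma_j$.

For $x\in E$, take $y=C_1se_i/\gamma$, with the constant $C_1$ chosen so that (A.4) gives $V_x(y)+V_x(-y)\ge20$. For large $\Gamma$ we have $2A|y|^2\le s$. Replacing $y$ by $-y$ if necessary, either $x+y\notin\Omega$ or $\psi(x+y)\ge9s$.

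In the second case, $-r$ has average slope at least $5\gamma/C_1>2A$ from $x$ to $x+y$. As $g_*$ is convex and $|\nabla f_*|\le A$, the function $-r$ keeps increasing beyond $x+y$. In both cases, then, the line through $x$ in direction $y$ contains no point of $Z_{2s}$ beyond $x+y$.

So $E$ meets each line parallel to $e_i$ in a set of length $\lesssim s/\gamma_i$, and $|E|\lesssim(s/\gamma_i)\prod_{j\ne i}t_j$. By (A.3) and the Cauchy–Schwarz inequality,

$$\int_EJ\le\big(s^{-d}|E|\,|p(E)|\big)^{1/2}\lesssim s^{-(d-1)/2}.$$

*Points with $\gamma\le\Gamma$.* Here $p$ is bounded, so the same inequality bounds their contribution by $Cs^{-d/2}|Z_{2s}|^{1/2}$.

Under A4, divide these points instead into $\lesssim\log n$ classes $E$ by the dyadic size of $\gamma$. The set $p(E)$ lies within $C\gamma$ of $2AZ_{2s}$, so Step 2 gives $|p(E)|\lesssim\gamma$. All eigenvalues of $\Sigma^{-1/2}$ are $\gtrsim s^{-1/2}$, and the largest is $\gtrsim\gamma/s$. Hence $J\gtrsim\gamma s^{-(d+1)/2}$ on $E$, and (A.3) yields

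$$\int_EJ\lesssim\gamma^{-1}s^{(d+1)/2}\int_EJ^2\lesssim s^{-(d-1)/2}.$$

**Step 5:** *Let $\mathcal C$ be the set of convex functions from $3Q$ to $[-1,1]$. There are nested partitions $\mathcal P_k$ of $\mathcal C$, for $k=1,2,4,\dots$, with $\log\#\mathcal P_k\lesssim k\log(2k)$ and the following properties. Let $G\in\mathcal C$, $\kappa(G)\le\zeta$, $\zeta>0$ and $0<\delta\le1$.*

*(i) Outside one subset of $Q$ of volume $\lesssim\delta$, all $G'$ in the block of $\mathcal P_k$ containing $G$ satisfy*

$$|G-G'|\lesssim\omega_k(\delta)\triangleq\min\big\{k^{-2/d},\ (k\delta)^{-2/(d-1)}+(\zeta/\delta^3)^{1/d}k^{-2/d}\big\}.$$

*(ii) If $G'$ is in that block and $\kappa(G')\le\zeta$, then $|G-G'|\lesssim k^{-2/(d-1)}+\zeta/\delta$ outside a subset of $Q$ of volume $\lesssim\delta$.*

The members of $\mathcal C$ are uniformly Lipschitz on $2Q$. For dyadic $h\le1$, let $\Pi_h$ be the set of points of $2Q$ with a coordinate in $h\mathbb Z$. It consists of $\lesssim1/h$ cubes of dimension $d-1$. We require any two functions in a block of $\mathcal P_k$ to satisfy

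$$|G-G'|\lesssim k^{-2/d}\ \text{ on }Q,\qquad|G-G'|\lesssim(kh)^{-2/(d-1)}\ \text{ on }\Pi_h\text{ for every }h.$$

The second requirement is vacuous for $h<1/k$. By F1, each remaining requirement costs entropy $\lesssim k$. Common refinements give nested partitions of the stated size.

Consider a segment $[x,y]\subset2Q$ with length $\rho$ and midpoint $z$. Call $\Delta=G(x)+G(y)-2G(z)$ its *gap*. We claim that, for $G'$ in the block of $G$,

$$G(x)-G'(x)\lesssim(k\rho)^{-2/(d-1)}+\Delta,\qquad|G(z)-G'(z)|\lesssim(k\rho)^{-2/(d-1)}+\Delta.\tag{A.6}$$

Choose $h\asymp\rho$ so that each sixth of the segment meets $\Pi_h$. Parametrize the segment by $[0,1]$, and let $\ell$ be the chord of $G$, so that $0\le\ell-G\le\Delta$.

The convex function $G'-\ell$ has absolute value at most $\epsilon=C(k\rho)^{-2/(d-1)}+\Delta$ at some point in each of $[0,\frac16]$, $[\frac12,\frac23]$ and $[\frac56,1]$. Interpolation bounds it above by $\epsilon$ at $1/2$. Extrapolation from the last two points bounds it below by $-12\epsilon$ on $[0,1/2]$. This proves (A.6).

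Now choose sets $F$ and functions $\phi_F=G-\ell_F$ as in the definition of $\kappa$, with $\sum_F\int_F|\phi_F|\le2\zeta$.

For (i), slice $F$ into chords parallel to a diameter, and remove the points within $4\delta$ of an end of their chord. The projection of $F$ along the diameter has $(d-1)$-volume at most $d|F|/\operatorname{diam}F$. So the total volume removed is $\lesssim\delta$.

For $\rho\le\delta$ and a convex $\phi$ on a chord $[a,b]$ longer than $8\delta$,

$$\int_{a+4\delta}^{b-4\delta}\{\phi(t+\rho)+\phi(t-\rho)-2\phi(t)\}\,dt\le\rho^2\{\phi'(b-3\delta)-\phi'(a+3\delta)\}\lesssim\frac{\rho^2}{\delta^2}\int_a^b|\phi|.$$

Here $\phi'$ is a one-sided derivative, and the last inequality follows by averaging difference quotients. By Markov's inequality, every point of $Q$ outside a set of volume $\lesssim\delta$ is the midpoint of a segment of length $2\rho$ with gap $\lesssim\zeta\rho^2/\delta^3$.

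Apply (A.6), taking $\rho$ to be the smaller of $\delta$ and the solution of $(k\rho)^{-2/(d-1)}=\zeta\rho^2/\delta^3$. This gives (i).

For (ii), fix $x\in F$ and draw $y$ uniformly from $F$. The event $|y-x|\ge1/4$ has probability at least $4^{-d}$, as one sees by shrinking $F$ by the factor $1/4$ about its farthest point from $x$. The gap of $[x,y]$ is nonnegative, and its mean is

$$\lesssim|\phi_F(x)|+|F|^{-1}\int_F|\phi_F|.$$

So some segment from $x$ of length at least $1/4$ has gap at most a constant times this quantity, whose integral over $Q$ is $\lesssim\zeta$. The first part of (A.6) and Markov's inequality bound $G-G'$. Exchanging $G$ and $G'$ gives (ii).

**Step 6:** We bound the empirical process on a cell. Let $\bar Y$ be $Y$ truncated at $\pm C\log n$, and put

$$\Phi_g=(\bar Y-g(X))^2,\qquad U_S(g)=(P_n-P)\big[(\Phi_g-\Phi_{g_*})I(X\in S)\big],$$

where $P_n$ and $P$ denote the sample mean and the expectation. Note that $|\Phi_g-\Phi_{g'}|\le L|g-g'|(X)$.

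*Let $R=T(Q)$ have level $s\in[1/n,C]$ and volume $v$, and let $S\subset R$ be measurable. Write $b=b_R(g)$ and $a=s+b$. With probability at least $1-n^{-3}$, for all $g\in\mathcal G$ and $\lambda\in(0,1]$,*

$$|U_S(g)|\le\lambda v\{\kappa_R(g)+b^2/a\}+L\lambda^{1-\alpha}av(nv)^{-\beta}+L/n.\tag{A.7}$$

*When $d\ge5$, the term $b^2/a$ can be omitted.*

We use Bernstein's inequality as follows. Given $e^{Lk}$ fixed functions, with probability at least $1-n^{-4}$ each of them satisfies

$$|(P_n-P)\phi|\le L\{(kP\phi^2/n)^{1/2}+k\|\phi\|_\infty/n\}.\tag{A.8}$$

In particular, among $e^{Lk}$ fixed sets of volume $\lesssim k/n$, each has empirical measure at most $Lk/n$. It follows that $\sup_g|U_S(g)|\le L/n$ for any fixed set with $|S|\lesssim1/n$. So we may assume $N\triangleq nv\ge1$.

*Normalization.* Let $\ell$ be the affine approximation of $g_*$ on $4R$. The sup norm of a convex function on $3Q$ is at most a constant times its $L^2$ norm on $4Q$. Hence

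$$G=(g-\ell)\circ T/\bar a\in\mathcal C$$

for some dyadic $\bar a\asymp a$, which we take large enough that $G_*=(g_*-\ell)\circ T/\bar a\in\mathcal C$ too. In particular, $\kappa_R(g)\lesssim a$.

Fix $\bar a$ and $\zeta=2^iN^{-\beta}\lesssim1$, with $i\ge0$. There are at most $L$ such pairs. Let $\mathcal H$ be the set of the resulting $G\in\mathcal C$ with $\kappa(G)\le\zeta$. If $d\le4$, require also $\|G-G_*\|_2^2\le\zeta$, where $\|\cdot\|_2$ is the norm of $L^2(Q)$. Put

$$M_0=\zeta^{-1/\beta}\le N,\qquad D=\zeta(M_0/N)^\mu=\zeta^{1-1/\alpha}N^{-\beta/\alpha}\ge N^{-\beta}.$$

We will prove

$$\sup_{G\in\mathcal H}|U_S(g)|\le L\bar avD.\tag{A.9}$$

This implies (A.7). Indeed, the least admissible $\zeta$ for a given $g$ is $\lesssim N^{-\beta}+\kappa_R(g)/a+b^2/a^2$, without the last term if $d\ge5$. Young's inequality bounds $LD$ by $c\lambda\zeta+L\lambda^{1-\alpha}N^{-\beta}$, with $c$ as small as we wish.

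*Size of the increments.* For $1\le k\le N$ and $k/N\le\delta\le1$, put $M=k/\delta\in[1,N]$. Then

$$\delta\omega_k(\delta)=\min\big\{\delta^{1-2/d}M^{-2/d},\ \delta^{1-4/(d-1)}M^{-2/(d-1)}+\zeta^{1/d}\delta^{1-5/d}M^{-2/d}\big\}.$$

For $d\ge5$, this is at most $M^{-\beta}+\zeta^{1/d}M^{-2/d}$. For $d\le4$, compare the first expression with each summand of the second. They cross at $\delta=M^{-1/(d+1)}$ and $\delta=\zeta^{1/3}$, respectively, which gives the bound $M^{-3/(d+1)}+\zeta^{(d-2)/(3d)}M^{-2/d}$.

When $d\le4$, we have $\frac3{d+1}\ge\beta$ and $\frac{d-2}{3d}+\frac2{d\beta}=\frac{5(d+1)}{6d}\ge1$. So in every dimension,

$$\delta\omega_k(\delta)\lesssim\zeta\{(M_0/M)^\beta+(M_0/M)^{2/d}\}.\tag{A.10}$$

Set $t_k=C\omega_k(k/N)$, with the constant of Step 5(i). Taking $M=N$ in (A.10) gives $kt_k/N\lesssim D$.

Let $G,G'\in\mathcal H$ share a block of $\mathcal P_k$, and put $u=\min\{|G-G'|,t_k\}$. We claim that

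$$(k/N)^{1/2}\|u\|_2\le LD.\tag{A.11}$$

We use the following observation, proved by summing over dyadic $\delta$. Suppose $0\le\phi\le t_k$, and for each $\delta\in[k/N,1]$ we have $\phi\le\vartheta(\delta)$ outside a set of volume $\lesssim\delta$. Then

$$(k/N)^{1/2}\|\phi\|_2\le L\Big\{kt_k/N+\sup_\delta\,(M/N)^{1/2}\delta\vartheta(\delta)\Big\}.$$

For $d\ge5$, take $\phi=u$ and $\vartheta=C\omega_k$. Both exponents in (A.10) are at most $1/2$, so the resulting bound is largest at $M=N$. This gives (A.11).

For $d\le4$, take $\phi=\max\{u-Ck^{-2/(d-1)},0\}$. By Step 5, we can use $\vartheta(\delta)=C\min\{\omega_k(\delta),\zeta/\delta\}$. Both exponents in (A.10) are now at least $1/2$, so

$$(M/N)^{1/2}\delta\vartheta(\delta)\lesssim\zeta(M_0/N)^{1/2}=D.$$

The remainder satisfies $\|u-\phi\|_2\lesssim\min\{k^{-2/(d-1)},\zeta^{1/2}\}$. Hence $(k/N)^{1/2}\|u-\phi\|_2\lesssim\zeta^{(5-d)/8}N^{-1/2}=D$. This proves (A.11).

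*Chaining.* Fix a representative in $\mathcal H$ for each block that meets $\mathcal H$. For $G\in\mathcal H$, let $G_k$ represent its block in $\mathcal P_k$, and let $g_k\in\mathcal G$ correspond to $G_k$. Let $W_k$ be the pointwise supremum of $|G'-G_k|$ over that block. Put $S_{1/2}=S$ and

$$S_k=\{x\in S:W_j(T^{-1}x)\le t_j\text{ for }j=1,2,4,\dots,k\}.$$

The set $S_k$ depends only on the block of $G$ in $\mathcal P_k$. With $\bar k$ the largest power of two not exceeding $N$, and with sums over powers of two,

$$\begin{aligned}(\Phi_g-\Phi_{g_*})I_S={}&(\Phi_{g_1}-\Phi_{g_*})I_S+\sum_{k<\bar k}(\Phi_{g_{2k}}-\Phi_{g_k})I_{S_k}\\&+\sum_{k\le\bar k}(\Phi_g-\Phi_{g_k})I_{S_{k/2}\setminus S_k}+(\Phi_g-\Phi_{g_{\bar k}})I_{S_{\bar k}}.\end{aligned}$$

Each summand contributes at most $L\bar avD$ to $|U_S(g)|$:

- By (A.8), the first contributes $L\bar av\{\|G_1-G_*\|_2N^{-1/2}+N^{-1}\}$. Use $\|G_1-G_*\|_2\le\zeta^{1/2}$ if $d\le4$, and $\beta\le1/2$ if $d\ge5$.
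- A summand of the first sum ranges over $e^{Lk}$ functions. Apply (A.8), (A.11) and $kt_k/N\lesssim D$.
- The set $S_{k/2}\setminus S_k$ has volume $\lesssim vk/N=k/n$ and ranges over $e^{Lk}$ sets. On it, $|g-g_k|\le2\bar at_{k/2}$, where $t_{1/2}=1$. Its contribution is at most $L\bar av\,t_{k/2}k/N$.
- On $S_{\bar k}$ we have $|g-g_{\bar k}|\le\bar at_{\bar k}\lesssim\bar aD$, and $S$ has empirical measure at most $Lv$.

There are $\lesssim\log n$ summands, so (A.9) follows.

**Step 7:** We sum over the cells. Under A4, put $\nu=1/2$ and $d'=d-1$. Under A5, put $d'=d-\nu$. By A2 and Steps 2 and 4, in either case

$$|Z_{2s}|\lesssim s^\nu,\qquad K_s\le Ls^{-d'/2}.$$

Set $H=1/\mu+\nu+d'/2$. Then $\varrho=\min\{\beta,(2+\nu)/H\}$. Under A5 this is the definition of $\varrho$. Under A4, the second entry equals $5/(d+4)$ for $d\le4$ and $5/(2d)$ for $d\ge5$, and is at least $\beta$.

Let $\eta=n^{-\varrho}$ and $s_0=\eta^{1/(2+\nu)}\ge n^{-1/H}$. Use the cells of Step 3 at levels $s_0,2s_0,4s_0,\dots$, stopping at the first level that is at least $2B$. At each level $s>s_0$, keep only the cells that meet $\{|r|>s/2\}$. They satisfy $|r|\ge s/4$ on $4R$.

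The cells $R_j$ that remain cover $\Omega_n$. Partition $\Omega_n$ into sets $S_j\subset R_j$, and write $v_j,a_j,b_j,\kappa_j$ for the quantities in (A.7). Since $1/n\le s_0^H\le s_0^{2+\nu+d'/2}$, there are at most $Ls_0^{-d'/2}\le Ln\eta$ cells. So, with probability at least $1-1/n$, (A.7) holds for all of them and the strip $\Omega\setminus\Omega_n$ contributes at most $L/n$.

Take $\lambda_j=ca_j/\log n$ in (A.7). The terms $L/n$ sum to at most $L\eta$.

For the first terms, $\kappa_j\lesssim a_j$ implies $a_j\kappa_j\lesssim s\kappa_j+b_j^2$ and also $a_j\kappa_j\lesssim s^2+b_j^2$. Use the former when $s>s_0$ and the latter when $s=s_0$. By (A.1), at each level,

$$\sum_jv_j(a_j\kappa_j+b_j^2)\lesssim\mathcal E(g)+s_0^{2+\nu}=\mathcal E(g)+\eta.$$

For small $c$, the first terms of (A.7), summed over all levels, are therefore at most $(\mathcal E(g)+\eta)/4$.

For the second terms, at level $s$ we have

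$$\sum_jv_j\lesssim s^\nu,\qquad\sum_jv_ja_j^2\lesssim s^{2+\nu}+\mathcal E(g)\le s^{2+\nu}(1+\mathcal E(g)/\eta).$$

By Hölder's inequality,

$$\begin{aligned}n^{-\beta}\sum_ja_j^{2-\alpha}v_j^{1-\beta}&\le n^{-\beta}\Big(\sum_jv_ja_j^2\Big)^{1-\alpha/2}\Big(\sum_jv_j\Big)^{\alpha/2-\beta}K_s^\beta\\&\le Ln^{-\beta}s^{2+\nu-\beta H}(1+\mathcal E(g)/\eta)^{1-\alpha/2}.\end{aligned}$$

Here $n^{-\beta}s^{2+\nu-\beta H}\lesssim\eta$. If the exponent of $s$ is nonnegative, this holds because $\eta=n^{-\beta}$. Otherwise the expression is largest at $s_0=n^{-1/H}$, where it equals $\eta$. By Young's inequality, the second terms sum to at most $\mathcal E(g)/4+L\eta$.

We conclude that $|U_\Omega(g)|\le\mathcal E(g)/2+L\eta$ for all $g\in\mathcal G$. By A1, if the truncation constant is large, then no $Y_i$ is truncated with probability at least $1-1/n$, and $|P(\Phi_g-\Phi_{g_*})-\mathcal E(g)|\lesssim1/n$ uniformly in $g$. This proves (3.1). Since $\varphi_n(\hat g_n)\le\varphi_n(g_*)$, (3.2) follows. □

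### Proof of Theorem 4.1

Part (ii) follows the strategy of [12]: we compare the best fit near $g_*$ with an explicit fit farther away.

**Step 1:** We identify the projection for a family of regression functions. Write $x=(x',x_d)$ and

$$f_*(x)=g_0(x')+r_0(x_d),\qquad r_0(z)=\min\{B,1\}\big\{\tfrac1{12}-(z-\tfrac12)^2\big\}.$$

Here $g_0$ is a convex $C^2$ function with $|g_0|\le B/2$ and with first and second derivatives bounded in terms of $d$. Then $f_*\in\mathcal F$.

The function $r_0$ is orthogonal to affine functions on $(0,1)$. It is positive exactly between its zeros $z_\pm=1/2\pm12^{-1/2}$. For bounded convex $\phi$, subtracting the affine interpolant at $z_\pm$ shows that $\int_0^1r_0\phi\le0$. Hence $\mathbb E\,r_0(X_d)(g-g_0)(X)\le0$ for all $g\in\mathcal G$, and $g_*=g_0$.

**Step 2:** We prove (i). Divide $(0,1)^{d-1}$ into cubes of side $h\asymp n^{-1/(d+3)}$. Let $\chi_j$ be rescaled copies of a fixed smooth bump, each supported inside its cube and equal to $1$ on the concentric cube of half the side.

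For $c$ and $c'/c$ small, the functions

$$g_0=c|x'|^2+c'h^2\sum_j\epsilon_j\chi_j,\qquad\epsilon_j=\pm1,$$

are admissible in Step 1. Changing one sign changes $g_*$ by squared distance $\asymp h^{d+3}$, at Kullback–Leibler cost $\lesssim nh^{d+3}\lesssim1$. Assouad's lemma gives risk $\gtrsim h^{-(d-1)}h^{d+3}=h^4$.

**Step 3:** We construct the function for (ii). Let $d\ge6$ and

$$\eta=n^{-\beta},\qquad h=\eta^{1/4},\qquad\theta=(\log n)^{-C_0},\qquad t=(\theta h)^2.$$

The constant $C_0$ is chosen at the end, and the factors $L$ below do not depend on it.

Choose a continuous $h$-periodic function $u''$ with $0\le u''\lesssim1$ and mean $\theta$, supported within $\theta h$ of $h\mathbb Z$. It has a second antiderivative $u$ with $|u(z)-\theta z^2/2|\lesssim\theta h^2$. Take $g_0(x')=\sum_{i<d}u(x_i)$ in Step 1. With $g_1=\theta|x'|^2/2$, we have $\|g_1-g_*\|_\infty^2\lesssim\theta^2\eta$.

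**Step 4:** *With probability tending to one, some $g\in\mathcal G$ has $\varphi_n(g_*)-\varphi_n(g)\gtrsim\theta\eta$.*

Use bumps $\chi_j$ as in Step 2, on cubes of side $h_0=1/\lceil n^{1/(d-1)}\rceil$, so that $h_0^2\asymp\eta$. Let $\xi_i=Y_i-g_*(X_i)$, and let $\epsilon_j$ be the sign of $\sum_i\xi_i\chi_j(X_i)$. For small $c$,

$$g=g_1+c\theta h_0^2\sum_j\epsilon_j\chi_j\in\mathcal G.$$

With probability tending to one, $\gtrsim n$ of the bumps equal $1$ at some design point. Given the design, the corresponding sums are independent normal variables with variance at least $1$. So $\sum_j|\sum_i\xi_i\chi_j(X_i)|\gtrsim n$ with probability tending to one.

Since $g_1-g_*$ depends only on $x'$, the average $n^{-1}\sum_i\xi_i(g_1-g_*)(X_i)$ is centered, and it is $\mathcal O_p(\theta\sqrt{\eta/n})=o_p(\theta\eta)$. Also $\|g-g_*\|_\infty^2\lesssim\theta^2\eta$. The claim follows from

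$$\varphi_n(g_*)-\varphi_n(g)=\frac2n\sum_i\xi_i(g-g_*)(X_i)-\frac1n\sum_i(g-g_*)(X_i)^2.$$

**Step 5:** *With probability tending to one, every $g\in\mathcal G$ with $\|g-g_*\|\le t$ has $\varphi_n(g_*)-\varphi_n(g)\le L\theta^2\eta$.*

Define $1$-Lipschitz functions on $(0,1)$ by

$$\sigma_i(z)=\min\{z,\,1-z,\,\theta h+\operatorname{dist}(z,h\mathbb Z)\}\ \ (i<d),\qquad\sigma_d(z)=\operatorname{dist}(z,\{0,z_-,z_+,1\}).$$

The maximal selection used in Step 3 of the preceding proof covers $\{\sigma_i\ge1/n\}$ by a sparse family of intervals with centers $z$ and half-lengths $\sigma_i(z)/8$. Integrating $1/\sigma_i$ shows that there are at most $L/h$ intervals for $i<d$, and at most $L$ for $i=d$.

Their products form a sparse family of cells covering all but volume $\lesssim1/n$. Each cell has level $t$, because every fourfold interval with $i<d$ either has length $\lesssim\theta h$ or is an interval on which $u$ is affine.

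Group the cells into layers according to their last interval. If that interval is centered in $[0.1,0.9]$, let $w$ be its length. Otherwise let $w=1$. In both cases, $|r|\gtrsim w$ on the sets $4R_j$ of the layer. When $\|g-g_*\|\le t$, we also have, within each layer,

$$\sum_jv_j\lesssim w,\qquad\sum_jv_ja_j^2\lesssim wt^2.$$

For layers of the first kind, the last bound holds because $g-g_*$ is convex in $x_d$. On each line parallel to $e_d$, its sup norm over $[0.05,0.95]$ is therefore at most a constant times its $L^2$ norm on that line.

Apply (A.7) without the term $b^2/a$, taking $\lambda=cw$. By (A.1), the first terms sum to at most $\mathcal E(g)$. By Hölder's inequality, the second terms in one layer sum to at most

$$L\eta\,w^{1-\alpha}(wt^2)^{1/2}w^{1/2-\beta}h^{-(d-1)\beta}=L\theta^2\eta\,w^{2-\alpha-\beta}\le L\theta^2\eta,$$

since $\alpha+\beta=(d+2)/(d-1)<2$. The third terms and the uncovered set contribute $Lh^{-(d-1)}/n=Ln^{-1/2}$, which is $o(\theta^2\eta)$ for $d\ge6$.

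When no response is truncated, $\varphi_n(g_*)-\varphi_n(g)\le|U_\Omega(g)|-\mathcal E(g)+C/n$. This proves the claim.

Finally, choose $C_0$ so large that $L\theta\to0$. Steps 4 and 5 show that, with probability tending to one, no minimizer of $\varphi_n$ lies within distance $t$ of $g_*$. Hence $\|\hat g_n-g_*\|^2>t^2=\theta^4n^{-2/(d-1)}$. □
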